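\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{remark}{\par\medskip\noindent{\sc Remark.} \small\it}{\par\medskip}

\begin{document}
\title{On the recovery of the relative entropy on path space from the marginals of a fixed order}
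\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how accurately the relative entropy $R(\mu||P)$ on $C([0,T];\R^d)$ can be recovered from the family of all $k$-time marginals of $\mu$. The reference measure $P$ is a diffusion with unit diffusion matrix and bounded continuous drift. The measure $\mu$ has the same diffusion matrix and initial law, and a bounded path-dependent drift which is $\alpha$-H\"older in the supremum norm, $0<\alpha\leq 1$. We prove that every formula based on these marginals has worst-case error at least of order $k^{-3\alpha}$, and that the Large Deviations rate function of the $k$-time marginals attains this order. By contrast, the representations of MacLaurin and Faugeras have worst-case error at least of order $k^{-\alpha}$ on the best partition with $k$ points.
\end{abstract}

\section{Introduction}

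In this paper we ask how much of the relative entropy $R(\mu||P)$ between two measures on $C([0,T];\R^d)$ is visible in the marginals of order $k$, that is, in the joint laws of the process at $k$ times. MacLaurin and Faugeras \cite{maclaurin-faugeras} give two representations of $R(\mu||P)$ when $P$ is a diffusion. The first \cite[Theorem 3]{maclaurin-faugeras} is a supremum, over the partitions of $[0,T]$, of relative entropies of finite-dimensional marginals. The second \cite[Theorem 1]{maclaurin-faugeras} is deduced from the first, and is a supremum of time integrals in which $\mu$ is conditioned on its past at the points of the partition. Their motivation is partly numerical. One would therefore like to know what accuracy is possible when the order of the marginals is limited, whether by these formulae or by any other.

The question also arises in Large Deviations. By Sanov's Theorem, $R(\cdot||P)$ is the rate function for the empirical measure of independent paths. If only the empirical marginals of order $k$ are recorded, then the contraction principle \cite{dembo-zeitouni} gives a smaller rate function $I_k$: the least relative entropy of a measure with those marginals. The case $k=1$ is the subject of Dawson and G\"artner \cite[Section 4]{dawson-gartner}. The difference $R-I_k$ is the part of the cost of a fluctuation which cannot be seen in the correlations between $k$ times.

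The closest earlier work is that of F\"ollmer, Wu and Yor \cite{follmer-wu-yor}. For each $k$ they constructed `weak Brownian motions of order $k$', which are laws different from Wiener measure, but with the same marginals of order $k$. It follows that no fixed order determines the relative entropy exactly. The structure of entropy minimisers under marginal constraints is studied in \cite{baradat-leonard}. The growth of the entropy along a sequence of partitions, for mutually singular diffusions, is studied in \cite{backhoff-unterberger}. We do not know of an earlier sharp estimate for $R-I_k$.

We obtain matching lower and upper bounds for diffusions with unit diffusion matrix, when the drift of $\mu$ is a bounded $\alpha$-H\"older functional of the path. The best possible worst-case error is of order $k^{-3\alpha}$. A single partition with $k$ points cannot do better than $k^{-\alpha}$. Thus the projective limit formula of \cite{maclaurin-faugeras} can be improved by combining different marginals of the same order, until its exponent is $3\alpha$, and no further. The lower bound is a quantitative version of the construction in \cite{follmer-wu-yor}. Most of the work lies in showing that it is sharp. For this we prove a dimension-free inequality for functions of independent Gaussian variables which are Lipschitz in the maximum norm.

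\section{Outline of Main Results}

Let $\T=C([0,T];\R^d)$, with the supremum norm $\norm{\cdot}$, the canonical process $X$ and the canonical filtration $(\F_t)$. A partition is a finite set $\sigma\subset[0,T]$. For a probability measure $\mu$ on $\T$, we write $\mu_\sigma$ for the law of $(X_t)_{t\in\sigma}$. As usual, $R(\mu||\nu)=\Exp^\mu[\log\frac{d\mu}{d\nu}]$ if $\mu\ll\nu$, and $R(\mu||\nu)=\infty$ otherwise.

Fix a probability measure $\mu_I$ on $\R^d$. If $e:[0,T]\times\T\to\R^d$ is bounded and progressively measurable, we let $\mu^e$ be the law of the unique weak solution of
\begin{equation*}
dX_t=e(t,X)\,dt+dB_t,\qquad X_0\sim\mu_I,
\end{equation*}
where $B$ is a standard Brownian motion. We write $W=\mu^0$ for Wiener measure with initial law $\mu_I$. Throughout, $P$ is the measure obtained for $e(t,x)=b(t,x_t)$, where $b:[0,T]\times\R^d\to\R^d$ is bounded and continuous. Its generator is $\mathcal{L}_t=\frac12\Delta+b(t,\cdot)\cdot\nabla$.

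\begin{definition}
Fix $0<\alpha\leq1$ and $L>0$. The class $\C$ consists of the measures $\mu^e$ such that, for all $t,x,y$,
\begin{equation*}
|e(t,x)|\leq L,\qquad |e(t,x)-e(t,y)|\leq L\norm{x-y}^\alpha .
\end{equation*}
\end{definition}

No regularity in $t$ is required. The letters $c$ and $C$ denote positive constants, which may change from line to line. Unless we indicate otherwise, they depend only on $d$, $T$, $\alpha$, $L$ and $\sup|b|$.

\begin{definition}
We write $\mu\sim_k\nu$ if $\mu_\sigma=\nu_\sigma$ for every partition $\sigma$ with at most $k$ points. We set
\begin{equation*}
I_k(\mu)=\inf\lbrace R(\nu||P):\nu\sim_k\mu\rbrace,
\end{equation*}
where $\nu$ ranges over all probability measures on $\T$.
\end{definition}

Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
For each $k\geq2$ there exists $\mu\in\C$ such that $\mu\sim_kW$ and
\begin{equation}\label{eq:lower}
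R(\mu||P)-R(W||P)\geq ck^{-3\alpha}.
\end{equation}
Hence every map $\Psi:\C\to\R$ which depends only on the marginals of order $k$ satisfies
\begin{equation}\label{eq:minimax}
\sup_{\mu\in\C}\left|\Psi(\mu)-R(\mu||P)\right|\geq\frac c2k^{-3\alpha}.
\end{equation}
There is also a single $\mu\in\C$ such that, for all $k\geq2$, the difference $R(\mu||P)-I_k(\mu)$ is at least $ck^{-3\alpha}$ if $\alpha<1$, and at least $ck^{-3}(\log k)^{-4}$ if $\alpha=1$.
\end{theorem}

The order in \eqref{eq:minimax} is attained by an explicit time integral. Let $V_k(t)$ be the linear span of all the functions $f(X_{s_1},\ldots,X_{s_k})$, where $f$ is bounded and Borel and $s_1,\ldots,s_k\in[0,t]$. The times may differ from one term of a sum to the next. Let $\mathcal{S}_k$ be the set of step processes $h_t=\sum_jh^{(j)}1_{(u_j,u_{j+1}]}(t)$, where $(u_j)$ is any partition and the $d$ components of $h^{(j)}$ lie in $V_k(u_j)$. For $\mu\in\C$ we define
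\begin{equation}\label{eq:action}
A_k(\mu)=\sup_{h\in\mathcal{S}_k}\Exp^\mu\left[\int_0^Th_t\cdot dX_t-\int_0^T\Big(h_t\cdot b(t,X_t)+\frac12|h_t|^2\Big)dt\right].
\end{equation}

\begin{theorem}\label{thm:upper}
For $k\geq2$ and $\mu\in\C$, the quantity $A_k(\mu)$ depends only on the marginals of $\mu$ of order $2k$, and
\begin{equation}\label{eq:upper}
R(\mu||P)-Ck^{-3\alpha}\leq A_k(\mu)\leq I_{2k}(\mu)\leq R(\mu||P).
\end{equation}
In particular, $0\leq R(\mu||P)-I_k(\mu)\leq Ck^{-3\alpha}$ for all $k\geq1$ and $\mu\in\C$.
\end{theorem}

The remaining sections are arranged as follows. Section \ref{sect:prelim} collects notation and standard facts. Section \ref{sect:main} contains the proofs of the two theorems. In Section \ref{sect:cor} we deduce how well the marginals of order $k$ determine $\mu$ itself, and we compare our bounds with the formulae of \cite{maclaurin-faugeras}. The Gaussian inequality is proved in the Appendix.

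\section{Preliminaries}\label{sect:prelim}

By Girsanov's Theorem (see for example \cite[Theorem 2.3]{leonard}), if $\mu=\mu^e$ then
\begin{equation}\label{eq:girsanov}
R(\mu||P)=\frac12\int_0^T\Exp^\mu\left[|e(t,X)-b(t,X_t)|^2\right]dt.
\end{equation}

We will use L\'evy's construction of Brownian motion \cite[Section 2.3]{karatzas-shreve}. For an interval $I=[u,v]$ and $1\leq i\leq d$, let
\begin{equation*}
\xi_{I,i}(x)=\frac{2x^i_{(u+v)/2}-x^i_u-x^i_v}{\sqrt{v-u}}.
\end{equation*}
This is a function of the path at three times, with Lipschitz constant at most $4/\sqrt{v-u}$. Under $W$ it is a standard Gaussian variable, independent of the path outside $(u,v)$.

Let $\D_l(t)$ be the set of the $2^l$ equal subintervals of $[0,t]$, and let $x^{(l)}$ be the piecewise linear interpolation of $x$ at their endpoints. Write $\Lambda_I$ for the tent function of height one over $I$, and $(\mathbf{e}_i)$ for the standard basis of $\R^d$. Then for $M>m$,
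\begin{equation}\label{eq:levy}
x^{(M)}=x^{(m)}+\sum_{l=m}^{M-1}\sum_{i=1}^d\frac{\sqrt{t2^{-l}}}{2}\sum_{I\in\D_l(t)}\xi_{I,i}(x)\Lambda_I\mathbf{e}_i .
\end{equation}
Under $W$ the coefficients in this sum are independent of each other and of $X^{(m)}$.

We will also use the orthogonal decomposition of Hoeffding, Efron and Stein \cite{efron-stein}. Let $(\xi_a)_{a\in\mathcal{A}}$ be finitely many real random variables which are conditionally independent given a $\sigma$-algebra $\G$. We consider the $L^p$ spaces of the $\sigma$-algebra generated by $\G$ and all the $\xi_a$. Let $E_a$ be the conditional expectation given $\G$ and $(\xi_{a'})_{a'\neq a}$. These operators commute. For $U\subseteq\mathcal{A}$, set
\begin{equation*}
Q_U=\prod_{a\in U}(1-E_a)\prod_{a\notin U}E_a,\qquad \N=\sum_{a\in\mathcal{A}}(1-E_a)=\sum_U|U|Q_U.
\end{equation*}
The projections $Q_U$ sum to the identity, and $Q_UF$ is measurable with respect to $\G$ and $(\xi_a)_{a\in U}$. We say that $F$ has degree at most $n$ if $Q_UF=0$ whenever $|U|>n$.

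For complex $z$, let $z^{\N}=\sum_Uz^{|U|}Q_U=\prod_a(z+(1-z)E_a)$. Then $(e^{-s\N})_{s\geq0}$ is a symmetric Markov semigroup. By the theorem of Liskevich and Perelmuter \cite{liskevich-perelmuter} on such semigroups, for $1<p<\infty$,
\begin{equation}\label{eq:sector}
\norm{e^{-\zeta\N}u}_p\leq\norm{u}_p\quad\text{whenever}\quad\re\zeta\geq\eta_p|\im\zeta|,\qquad\eta_p:=\frac{|p-2|}{2\sqrt{p-1}}.
\end{equation}
Note that $\eta_p=\eta_{p'}$, where $p'$ is the conjugate exponent.

\section{The Relative Entropy $R(\cdot||P)$ using Marginals of Order $k$}\label{sect:main}

We begin by observing that the drift of $P$ plays no part in the lower bound.

\begin{lemma}\label{lem:reference}
If $\mu\sim_2\nu$ and both measures have bounded densities with respect to $W$, then
\begin{equation*}
R(\mu||P)-R(\nu||P)=R(\mu||W)-R(\nu||W).
\end{equation*}
\end{lemma}
\begin{proof}
We have $R(\mu||P)=R(\mu||W)-\Exp^\mu[H]$, and likewise for $\nu$, where
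\begin{equation*}
H=\log\frac{dP}{dW}=\int_0^Tb(t,X_t)\cdot dX_t-\frac12\int_0^T|b(t,X_t)|^2dt.
\end{equation*}
Since $b$ is bounded and continuous, the left-point Riemann sums of $H$ converge to $H$ in $L^1(W)$, and so in $L^1(\mu)$ and $L^1(\nu)$. Each term of these sums involves two times. Hence $\Exp^\mu[H]=\Exp^\nu[H]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sect:lowerproof}

As in \cite{follmer-wu-yor}, we perturb the density of $W$ by a functional of more than $k$ independent bridges, one of which must be missed by any $k$ times. We need to choose the functional so that the resulting drift is H\"older.

\begin{proof}
Let $\Gamma$ be the standard Gaussian distribution function. For $l\geq1$, let $\lambda_l=2^{-3l/2}$ and
\begin{equation*}
f_l=\lambda_l^\alpha\cos\Big(2\pi\sum_{I\in\D_l(T/2)}\Gamma(\xi_{I,1})\Big).
\end{equation*}
The sum has $2^l$ terms, each with Lipschitz constant at most $C2^{l/2}$. Therefore
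\begin{equation}\label{eq:fl}
|f_l(x)-f_l(y)|\leq C\lambda_l^\alpha\min\lbrace1,\norm{x-y}/\lambda_l\rbrace .
\end{equation}
Under $W$ the variables $\Gamma(\xi_{I,1})$ are independent and uniform on $[0,1]$. It follows that the $f_l$ are independent, with mean $0$ and variance $\lambda_l^{2\alpha}/2$. They are also independent of the process $\Theta_t=X^1_t-X^1_{T/2}$, $t\geq T/2$.

Let $(c_l)$ be a sequence in $[0,1]$. If $\alpha=1$, assume in addition that $\sum_lc_l\leq2$. Put $F=\epsilon\sum_lc_lf_l$. Then $|F|\leq C\epsilon$, and by \eqref{eq:fl},
\begin{equation*}
|F(x)-F(y)|\leq C\epsilon\norm{x-y}^\alpha .
\end{equation*}
For $\alpha<1$, this is seen by summing the geometric series over $\lambda_l\leq\norm{x-y}$ and $\lambda_l>\norm{x-y}$ separately. Take $\epsilon$ so small that $|F|\leq\frac12$, and let $\mu$ have density $D=1+F\sin\Theta_T$ with respect to $W$. The density process equals $1$ up to time $T/2$, and $1+F\psi_t\sin\Theta_t$ afterwards, where $\psi_t=\exp(-(T-t)/2)$. By It\^o's formula and Girsanov's Theorem, $\mu=\mu^e$ with
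\begin{equation*}
e(t,\cdot)=1_{\lbrace t\geq T/2\rbrace}\frac{F\psi_t\cos\Theta_t}{1+F\psi_t\sin\Theta_t}\,\mathbf{e}_1 .
\end{equation*}
The fraction and its derivative in $\Theta_t$ are bounded by $C|F|$, and its derivative in $F$ is bounded by $4$. We may thus fix $\epsilon>0$, independently of $(c_l)$, so that $\mu\in\C$.

Define $F'$, $D'$ and $\mu'$ in the same way, but keeping only the terms with $2^l\leq k$. We claim that $\mu\sim_k\mu'$. Let $\sigma$ have at most $k$ points, and let $2^l>k$. Some $I\in\D_l(T/2)$ has no point of $\sigma$ in its interior. The path outside this interior determines $(X_t)_{t\in\sigma}$, $\Theta_T$ and all the other terms in the phase of $f_l$. Under $W$ it is independent of the uniform variable $\Gamma(\xi_{I,1})$. Hence $\Exp^W[f_l\sin\Theta_T\,|\,X_t,\,t\in\sigma]=0$, and the claim follows on summing over $l$.

The function $\phi(u)=u\log u$ satisfies $\phi''\geq\frac23$ on $[\frac12,\frac32]$, so that
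\begin{equation*}
\phi(D)\geq\phi(D')+\phi'(D')(D-D')+\tfrac13(D-D')^2.
\end{equation*}
The middle term has mean zero under $W$, because $F-F'$ is centred and independent of $(F',\Theta_T)$. Lemma \ref{lem:reference} now gives
\begin{equation}\label{eq:gap}
R(\mu||P)-R(\mu'||P)\geq\tfrac13\Exp^W\left[(D-D')^2\right]=c\sum_{l:\,2^l>k}c_l^22^{-3\alpha l}.
\end{equation}

First take $c_l=1$ for the index with $k<2^l\leq2k$, and $c_l=0$ otherwise. Then $\mu'=W$, and we obtain \eqref{eq:lower}. Since $W\in\C$ and $\Psi(\mu)=\Psi(W)$, we also obtain \eqref{eq:minimax}. For the last statement, take $c_l=1$ for all $l$ if $\alpha<1$, and $c_l=l^{-2}$ if $\alpha=1$. We then use \eqref{eq:gap} and the inequality $I_k(\mu)\leq R(\mu'||P)$.
\end{proof}

\subsection{Approximation by Sums of Functions of $k$ Times}

We show next that a H\"older functional lies within $Ck^{-3\alpha/2}$ of $V_k(t)$ in $L^2(\mu)$. In the Lipschitz case, a factor $k^{-1/2}$ comes from conditioning on a grid. A further factor $k^{-1}$ comes from the following theorem, whose proof is given in Section \ref{sect:gaussproof} of the Appendix. For $x\in\R^N$, we write $x^{j,y}$ for the vector $x$ with its $j$-th coordinate replaced by $y$.

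\begin{theorem}\label{thm:gauss}
Let $\gamma=\gamma_1\otimes\cdots\otimes\gamma_N$, where each $\gamma_j$ is a Gaussian law on $\R$ with variance one. Let $\Phi:\R^N\to\R$ be bounded, with $|\Phi(x)-\Phi(x')|\leq\max_j|x_j-x'_j|$ for all $x,x'$. Define
\begin{equation*}
Z(x)=\sum_{j=1}^N\int_\R|\Phi(x)-\Phi(x^{j,y})|\,\gamma_j(dy).
\end{equation*}
Then $\int Z^pd\gamma\leq16^p\,p!$ for every integer $p\geq0$.
\end{theorem}

\begin{remark}
Since $|\N\Phi|\leq Z$, the theorem bounds $\sum_U|U|^2\norm{Q_U\Phi}_2^2$ independently of $N$. The Gaussian Poincar\'e inequality bounds the same sum with $|U|$ in place of $|U|^2$. The case $p=1$ of the theorem is a direct consequence of the one-dimensional Cheeger inequality. First-moment bounds on sums of influences are used in the junta theorem of Austin \cite{austin} for functions which are Lipschitz in the maximum norm; see also \cite{keller-mossel-sen}. Here we need the higher moments.
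\end{remark}

Under $\mu$ the coefficients in \eqref{eq:levy} are no longer independent. In order to change the measure, we need an approximation in $L^p$ for $p$ slightly greater than $2$. The use of a holomorphic semigroup in the next proof is taken from Mendel and Naor \cite{mendel-naor} and Eskenazis and Ivanisvili \cite{eskenazis-ivanisvili}, who work on the discrete cube.

\begin{lemma}\label{lem:tail}
Let $0<\beta<1$, $K>0$, $n\geq1$ and $2\leq p\leq2+Kn^{\beta-1}$. In the setting of Section \ref{sect:prelim}, every real $F\in L^p$ satisfies
\begin{equation*}
\inf\lbrace\norm{F-G}_p:G\in L^p\text{ has degree at most }n\rbrace\leq\frac{C}{n}\norm{\N F}_p,
\end{equation*}
where $C$ depends only on $K$ and $\beta$.
\end{lemma}
\begin{proof}
By the Hahn-Banach Theorem, the infimum equals the supremum of $\Exp[Fu]$ over those $u$ with $\norm{u}_{p'}\leq1$ and $Q_Uu=0$ for all $|U|\leq n$. For such $u$,
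\begin{equation}\label{eq:dual}
\Exp[Fu]=\int_0^\infty\Exp\left[\N F\;e^{-s\N}u\right]ds\leq\norm{\N F}_p\int_0^\infty\norm{e^{-s\N}u}_{p'}\,ds.
\end{equation}

Let $\eta=\eta_p$, so that $\eta\leq Kn^{\beta-1}$, and let
\begin{equation*}
\Omega=\lbrace re^{i\theta}:|\theta|\leq\pi,\ 0\leq r\leq e^{-\eta|\theta|}\rbrace .
\end{equation*}
The function $g(z)=z^{-n}z^{\N}u$ is a polynomial in $z$ with values in $L^{p'}$. By \eqref{eq:sector}, $\norm{g(z)}_{p'}\leq\exp(n\eta|\theta|)$ on the boundary of $\Omega$. For $z=re^{i\theta}$ in the closed unit disc, we have $\re(1-z)\geq0$ and $|1-z|\geq|\theta|/\pi$. Thus
\begin{equation*}
\re\,(1-z)^\beta\geq\cos(\beta\pi/2)\,|1-z|^\beta\geq\cos(\beta\pi/2)\,|\theta|/\pi .
\end{equation*}
With $K'=\pi K/\cos(\beta\pi/2)$, it follows that $g(z)\exp(-K'n^\beta(1-z)^\beta)$ has norm at most $1$ on the boundary of $\Omega$. By the maximum principle, this holds throughout $\Omega$. On taking $z=e^{-s}$, we find that
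\begin{equation*}
\norm{e^{-s\N}u}_{p'}\leq\exp\left(-ns+K'(ns)^\beta\right).
\end{equation*}
The integral of the right hand side over $s\geq0$ is $C/n$, and we conclude by \eqref{eq:dual}.
\end{proof}

Now fix $\mu=\mu^e\in\C$ and $0<t\leq T$, and restrict all paths and measures to $[0,t]$. Let $n=2^m$ and $\delta=t/n$. Let $\G$ be generated by $X_0,X_\delta,\ldots,X_{n\delta}$. We define a delayed interpolation of the path, and a corresponding drift, by
\begin{equation*}
\tilde X_s=X^{(m)}_{(s-\delta)_+},\qquad\tilde e(s,X)=e(s,\tilde X).
\end{equation*}
For $j\delta\leq s\leq(j+1)\delta$, this drift is a function of $s$ and $X_0,X_\delta,\ldots,X_{j\delta}$. Let $\tilde\mu=\mu^{\tilde e}$ and $\rho=d\mu/d\tilde\mu$.

\begin{lemma}\label{lem:frozen}
Under $\tilde\mu$, and conditionally on $\G$, the coefficients $\xi_{I,i}$ with $I\in\D_l(t)$ and $l\geq m$ are independent Gaussian variables of variance one. Furthermore there are constants $c_0$ and $n_0$ such that, if $n\geq n_0$ and $q=c_0n^{\alpha/2}$, then $q\geq2$ and $\norm{\rho}_{L^q(\tilde\mu)}\leq2$.
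\end{lemma}
\begin{proof}
Under $\tilde\mu$ we have $X_s=X_0+B_s+\int_0^s\tilde e(r,X)dr$, where $B$ is a Brownian motion independent of $X_0$. The integral is $\G$-measurable. By induction over the grid points, $\G$ is also generated by $X_0,B_\delta,\ldots,B_{n\delta}$. Thus $\xi_{I,i}(X)$ is the sum of $\xi_{I,i}(B)$ and a $\G$-measurable variable, and the $\xi_{I,i}(B)$ are independent of each other and of $\G$. This proves the first statement.

For the second, let
\begin{equation*}
Y=\delta^{-1/2}\max_{0\leq j<n}\ \sup_{0\leq r\leq\delta}|B_{j\delta+r}-B_{j\delta}|.
\end{equation*}
Scaling, the reflection principle and a sum over $j$ give $\Exp^{\tilde\mu}[\exp(Y^2/4)]\leq Cn$. For $j\delta\leq s\leq(j+1)\delta$, the point $\tilde X_s$ is a convex combination of $X_{(j-1)_+\delta}$ and $X_{j\delta}$. Hence $\norm{X-\tilde X}\leq2L\delta+2\sqrt\delta\,Y$, and
\begin{equation*}
J:=\int_0^t|e-\tilde e|^2ds\leq Cn^{-\alpha}(1+Y^2).
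\end{equation*}
We have $\rho=\exp(H-J/2)$, where $H=\int_0^t(e-\tilde e)\cdot dB$. By the Cauchy-Schwarz inequality,
\begin{equation*}
\Exp^{\tilde\mu}[\rho^q]\leq\Exp^{\tilde\mu}\left[\exp(2qH-2q^2J)\right]^{1/2}\Exp^{\tilde\mu}\left[\exp(2q^2J)\right]^{1/2}.
\end{equation*}
The first factor equals $1$. If $c_0$ is small enough, then $2q^2J\leq(1+Y^2)/4$, and the second factor is at most $(Cn)^{1/2}$. It remains to note that $(Cn)^{1/(2q)}\to1$ as $n\to\infty$.
\end{proof}

\begin{proposition}\label{prop:jackson}
Let $\mu\in\C$ and $0<t\leq T$. Suppose that $F:C([0,t];\R^d)\to[-1,1]$ satisfies $|F(x)-F(y)|\leq\norm{x-y}^\alpha$. Then for all $k\geq1$,
\begin{equation*}
\inf_{G\in V_k(t)}\Exp^\mu\left[|F-G|^2\right]\leq Ck^{-3\alpha}.
\end{equation*}
\end{proposition}
\begin{proof}
Since $|F|\leq1$, we may assume that $k$ is large. Let $n=2^m$ be the largest power of two with $4n+1\leq k$, and assume that $n\geq n_0$. Put $r=n^{-3/2}$ and
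\begin{equation*}
\bar F(x)=\inf_y\lbrace F(y)+r^{\alpha-1}\norm{x-y}\rbrace .
\end{equation*}
Then $\bar F$ is bounded, it has Lipschitz constant at most $r^{\alpha-1}$, and $0\leq F-\bar F\leq r^\alpha$. For $M>m$, let $F_M=\bar F(X^{(M)})$. We use the orthogonal decomposition under $\tilde\mu$, with respect to $\G$ and the finitely many coefficients in \eqref{eq:levy}. This is allowed by Lemma \ref{lem:frozen}.

Write $\N=\sum_{l,i}\N_{l,i}$, where $\N_{l,i}$ is the part of $\N$ corresponding to the coefficients $(\xi_{I,i})_{I\in\D_l(t)}$. The tent functions at level $l$ have non-overlapping supports. So when $X^{(m)}$ and all the other coefficients are fixed, $F_M$ is Lipschitz in the maximum norm of these coefficients, with constant at most $r^{\alpha-1}\sqrt{T2^{-l}}/2$. We apply Theorem \ref{thm:gauss} conditionally, with $p=4$, and then sum over $l$ and $i$. This gives
\begin{equation}\label{eq:NF}
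\norm{\N F_M}_{L^4(\tilde\mu)}\leq\sum_{l,i}\norm{\N_{l,i}F_M}_{L^4(\tilde\mu)}\leq Cr^{\alpha-1}\sum_{l\geq m}2^{-l/2}\leq Cr^{\alpha-1}n^{-1/2}.
\end{equation}

Let $q$ be as in Lemma \ref{lem:frozen}, and let $p=2q/(q-1)$. Then $2\leq p\leq4$ and $p-2\leq4/q$. We may therefore apply Lemma \ref{lem:tail} with $\beta=1-\alpha/2$ and $K=4/c_0$. By \eqref{eq:NF}, there exists $G$ of degree at most $n$ such that
\begin{equation*}
\norm{F_M-G}_{L^p(\tilde\mu)}\leq Cr^{\alpha-1}n^{-3/2}=Cr^\alpha .
\end{equation*}
For every $u\in L^p(\tilde\mu)$, H\"older's inequality gives $\Exp^\mu[u^2]\leq\norm{\rho}_{L^q(\tilde\mu)}\norm{u}^2_{L^p(\tilde\mu)}$. Hence $\norm{F_M-G}_{L^2(\mu)}\leq Cr^\alpha$.

Each of the finitely many nonzero components $Q_UG$ belongs to $L^2(\mu)$. It is a function of the $n+1$ grid values and of at most $n$ coefficients, and therefore of the path at no more than $4n+1\leq k$ times. On truncating these components, we see that $G$ lies in the closure of $V_k(t)$ in $L^2(\mu)$. The constants do not depend on $M$, and $F_M\to\bar F$ in $L^2(\mu)$ as $M\to\infty$. The distance from $F$ to $V_k(t)$ is thus at most $Cr^\alpha\leq Ck^{-3\alpha/2}$.
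\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The relative entropy may be bounded below by testing it against exponential martingales, as in \cite[Section 4]{leonard}. We use only those whose integrands belong to $\mathcal{S}_k$.

\begin{proof}
Let $h\in\mathcal{S}_k$, and let $H$ be the random variable inside the expectation in \eqref{eq:action}. The stochastic integral is a finite sum of $\mu$-integrable functions of $k+2\leq2k$ times. The integrand of the time integral is bounded and lies in $V_{2k}(T)$. So if $\nu\sim_{2k}\mu$, then $H$ is $\nu$-integrable and $\Exp^\nu[H]=\Exp^\mu[H]$. This shows that $A_k$ depends only on the marginals of order $2k$. Since $h$ is bounded, $\Exp^P[\exp H]=1$. The entropy inequality therefore gives
\begin{equation*}
R(\nu||P)\geq\Exp^\nu[H]-\log\Exp^P[\exp H]=\Exp^\mu[H].
\end{equation*}
Hence $A_k(\mu)\leq I_{2k}(\mu)$. The inequality $I_{2k}(\mu)\leq R(\mu||P)$ is obtained by taking $\nu=\mu$.

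Write $\mu=\mu^e$ and $v_t=e(t,X)-b(t,X_t)$. Let $\Pi_t$ be the orthogonal projection of $L^2(\mu;\R^d)$ onto the closure of $V_k(t)^d$. We claim that
\begin{equation}\label{eq:projection}
A_k(\mu)=\sup_{h\in\mathcal{S}_k}\int_0^T\Exp^\mu\Big[h_t\cdot v_t-\frac12|h_t|^2\Big]dt=\frac12\int_0^T\Exp^\mu\left[|\Pi_tv_t|^2\right]dt.
\end{equation}
The first equality holds because $X_t-X_0-\int_0^te\,ds$ is a martingale under $\mu$. For the second, it suffices to approximate $t\mapsto\Pi_tv_t$ in $L^2(dt\otimes\mu)$ by elements of $\mathcal{S}_k$. On each interval $(u,u']$ of the $l$-th dyadic partition of $[0,T]$, let $h^l_t$ be the image under $\Pi_u$ of the average of $v$ over that interval. An increasing family of projections on a separable Hilbert space is strongly continuous outside a countable set of times. Together with Lebesgue's Differentiation Theorem, this shows that $h^l_t\to\Pi_tv_t$ in $L^2(\mu)$ for almost every $t$, with uniformly bounded norms. The finitely many values of $h^l$ may in turn be approximated by elements of the corresponding spaces $V_k(u)^d$. This proves \eqref{eq:projection}.

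The components of $b(t,X_t)$ belong to $V_k(t)$. By \eqref{eq:girsanov} and \eqref{eq:projection}, therefore,
\begin{equation*}
R(\mu||P)-A_k(\mu)=\frac12\int_0^T\Exp^\mu\left[|e(t,X)-\Pi_te(t,X)|^2\right]dt.
\end{equation*}
We apply Proposition \ref{prop:jackson} to each component of $e(t,\cdot)/L$, and obtain the first inequality in \eqref{eq:upper}. The last statement of the theorem follows because $I_k$ is nonnegative and nondecreasing in $k$, while $R(\cdot||P)$ is bounded on $\C$.
\end{proof}

\section{Some Corollaries}\label{sect:cor}

The two theorems also tell us how well the marginals of order $k$ determine the measure. We give two statements of this kind, and then return to the formulae of \cite{maclaurin-faugeras}.

\begin{corollary}\label{cor:projection}
Let $\mu\in\C$ and $k\geq1$. The infimum defining $I_k(\mu)$ is attained at a unique measure $\nu_k$, and $R(\mu||\nu_k)\leq Ck^{-3\alpha}$.
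\end{corollary}
\begin{proof}
The set $\lbrace\nu:\nu\sim_k\mu\rbrace$ is convex, closed in total variation, and contains a measure of finite relative entropy. By Csisz\'ar \cite[Theorems 2.1 and 2.2]{csiszar}, $R(\cdot||P)$ has a unique minimiser $\nu_k$ on such a set, and $R(\mu||P)\geq R(\mu||\nu_k)+R(\nu_k||P)$. We conclude by Theorem \ref{thm:upper}.
\end{proof}

\begin{corollary}
For all $k\geq2$,
\begin{equation*}
ck^{-3\alpha/2}\leq\sup\lbrace\norm{\mu-\nu}_{TV}:\mu,\nu\in\C,\ \mu\sim_k\nu\rbrace\leq Ck^{-3\alpha/2}.
\end{equation*}
The same bounds hold if $\nu$ is required to equal $W$.
\end{corollary}
\begin{proof}
If $\mu\sim_k\nu$, then Corollary \ref{cor:projection} gives the same measure $\nu_k$ for both. The upper bound follows from Pinsker's inequality and the triangle inequality. For the lower bound, take $\nu=W$ and the measure $\mu$ used for \eqref{eq:lower} in Section \ref{sect:lowerproof}. Its density satisfies $\Exp^W|D-1|=\epsilon\,\Exp^W|f_l|\,\Exp^W|\sin\Theta_T|=c\lambda_l^\alpha$, where $2^l\leq2k$.
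\end{proof}

In particular, a weak Brownian motion of order $k$ which belongs to $\C$ is within $Ck^{-3\alpha/2}$ of Wiener measure in total variation, and the exponent cannot be increased.

\subsection{Comparison with the Formulae of MacLaurin and Faugeras \cite{maclaurin-faugeras}}

Let $\sigma$ be a partition containing $0$ and $T$, and let $\underline\sigma(t)$ be its last point in $[0,t]$. For $\mu\in\C$, the term corresponding to $\sigma$ in \cite[Theorem 1]{maclaurin-faugeras} is
\begin{multline*}
S_\sigma(\mu)=\Exp^\mu\int_0^T\sup_{f\in C^\infty_c(\R^d)}\bigg\lbrace\frac{\partial}{\partial t}\Exp^\mu\left[f(X_t)\,\big|\,\F_{\underline\sigma(t)}\right]\\
-\Exp^\mu\Big[\Big(\mathcal{L}_tf+\frac12|\nabla f|^2\Big)(X_t)\,\Big|\,\F_{\underline\sigma(t)}\Big]\bigg\rbrace dt.
\end{multline*}
The proof of that theorem shows that $R(\mu_\sigma||P_\sigma)\leq S_\sigma(\mu)\leq R(\mu||P)$. The following elementary example therefore applies to both of their representations.

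\begin{proposition}
For each $k\geq2$ there exists $\mu\in\C$ such that $R(\mu||P)-S_\sigma(\mu)\geq ck^{-\alpha}$ for every such partition $\sigma$ with at most $k$ points.
\end{proposition}
\begin{proof}
Let $\G_t$ be generated by $\F_{\underline\sigma(t)}$ and $X_t$. For $\mu=\mu^e$ and almost every $t$, It\^o's formula shows that the expression in braces is the conditional expectation of $v_t\cdot\nabla f(X_t)-\frac12|\nabla f(X_t)|^2$ given $\F_{\underline\sigma(t)}$, where $v_t=e(t,X)-b(t,X_t)$. This is at most the conditional expectation of $\frac12|\Exp^\mu[v_t|\G_t]|^2$. Write $e_t=e(t,X)$ and $\bar e_t=\Exp^\mu[e_t|\G_t]$. Since $b(t,X_t)$ is $\G_t$-measurable, \eqref{eq:girsanov} gives
\begin{equation}\label{eq:partitiongap}
R(\mu||P)-S_\sigma(\mu)\geq\frac12\int_0^T\Exp^\mu\left[|e_t-\bar e_t|^2\right]dt.
\end{equation}

Let $\tau=T/(2k)$ and $e_t=1_{\lbrace t\geq\tau\rbrace}\,\epsilon\tau^{\alpha/2}\sin(\xi_{[t-\tau,t],1})\,\mathbf{e}_1$. Then $\mu\in\C$ for a small $\epsilon$ which does not depend on $k$. The times with $t-\underline\sigma(t)\geq\tau$ have total length at least $T/2$. At such a time, $e_t$ is symmetric and independent of $\G_t$ under $W$. Hence $\Exp^W|e_t-\bar e_t|\geq\Exp^W|e_t|=c\tau^{\alpha/2}$. By the Cauchy-Schwarz inequality,
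\begin{equation*}
\left(\Exp^W|e_t-\bar e_t|\right)^2\leq\Exp^\mu\left[|e_t-\bar e_t|^2\right]\Exp^W\Big[\frac{dW}{d\mu}\Big],
\end{equation*}
and the last factor is at most $\exp(L^2T)$. We conclude by \eqref{eq:partitiongap}.
\end{proof}

Our assumptions are narrower than those of \cite{maclaurin-faugeras}, where $\mu$ is arbitrary and the diffusion matrix need only be continuous and positive definite. We use the constant diffusion matrix through \eqref{eq:levy}, and we do not know the optimal order for a general one. Our comparison also concerns the order of the marginals only, and not the cost of a computation: $A_k$ uses all the marginals of order $2k$, whereas $R(\mu_\sigma||P_\sigma)$ uses a single marginal.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:gauss}}\label{sect:gaussproof}

After a translation, we may assume that each $\gamma_j$ is the standard Gaussian law $\gamma_0$. Let $\kappa=\sqrt{\pi/2}$. If $w:\R\to\R$ is Lipschitz and $m$ is a median of $w$ under $\gamma_0$, then
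\begin{equation}\label{eq:cheeger}
\int|w-m|\,d\gamma_0\leq\int|w-w(0)|\,d\gamma_0\leq\int|w'(s)|\,\gamma_0([|s|,\infty))\,ds\leq\kappa\int|w'|\,d\gamma_0.
\end{equation}
This is the Gaussian Cheeger inequality. We need a weighted form of it.

\begin{lemma}\label{lem:onedim}
Let $\varphi:\R\to\R$ be bounded and Lipschitz. Let $u_r(s)$, for $r\geq0$ and $s\in\R$, be bounded, jointly measurable, and Lipschitz in $s$ uniformly in $r$. Suppose that $0\leq u_r\leq u_0$. Then
\begin{multline*}
\int_0^\infty\!\!\iint u_r(s)1_{\lbrace|\varphi(s)-\varphi(y)|>r\rbrace}\,\gamma_0(ds)\gamma_0(dy)\,dr\\
\leq4\kappa\int u_0|\varphi'|\,d\gamma_0+4\kappa\int_0^\infty\!\!\int|u_r'|\,d\gamma_0\,dr .
\end{multline*}
\end{lemma}
\begin{proof}
Let $m$ be a median of $\varphi$, and let $O_r=\lbrace|\varphi-m|>r/2\rbrace$. If $|\varphi(s)-\varphi(y)|>r$, then $s\in O_r$ or $y\in O_r$. So the integrand on the left is at most
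\begin{equation*}
u_r(s)1_{O_r}(s)+u_r(y)1_{O_r}(y)+|u_r(s)-u_r(y)|.
\end{equation*}
By \eqref{eq:cheeger}, the double integral of the last term is at most $2\kappa\int|u_r'|d\gamma_0$. Now define
\begin{equation*}
w(s)=\sgn(\varphi(s)-m)\int_0^{2|\varphi(s)-m|}u_r(s)\,dr,
\end{equation*}
so that $|w|=\int_0^\infty u_r1_{O_r}dr$. The left hand side in the lemma is then at most
\begin{equation}\label{eq:half}
2\int|w|\,d\gamma_0+2\kappa\int_0^\infty\!\!\int|u_r'|\,d\gamma_0\,dr.
\end{equation}
Zero is a median of $w$. Since $0\leq u_r\leq u_0$, we have
\begin{equation*}
|w(y)-w(s)|\leq2u_0(s)|\varphi(y)-\varphi(s)|+\int_0^{4\sup|\varphi|}|u_r(y)-u_r(s)|\,dr .
\end{equation*}
Thus $w$ is Lipschitz, and $|w'|\leq2u_0|\varphi'|+\int_0^\infty|u_r'|dr$ almost everywhere. The lemma follows on applying \eqref{eq:cheeger} to $w$ in \eqref{eq:half}.
\end{proof}

We now prove the theorem. For $r\geq0$, let
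\begin{align*}
Z_r(x)&=\sum_{j=1}^N\int\left(|\Phi(x)-\Phi(x^{j,y})|-r\right)_+\gamma_0(dy),\\
K_r(x)&=\sum_{j=1}^N\gamma_0\lbrace y:|\Phi(x)-\Phi(x^{j,y})|>r\rbrace .
\end{align*}
Then $Z_0=Z$ and $Z_r=\int_r^\infty K_{r'}dr'$. The functions $Z_r$ are bounded and Lipschitz, uniformly in $r$, and they vanish for large $r$.

The main point is that the whole gradient of $Z_r$ is controlled by its derivative in $r$. Suppose that $\max_j|x_j-x_j'|\leq\epsilon$. When $x$ is replaced by $x'$, each difference $\Phi(x)-\Phi(x^{j,y})$ changes by at most $2\epsilon$. Hence $Z_r(x')\geq Z_{r+2\epsilon}(x)\geq Z_r(x)-2\epsilon K_r(x)$. At a point where $Z_r$ is differentiable, take $x_j'=x_j-\epsilon\sgn(\partial_jZ_r(x))$ and let $\epsilon\to0$. We find that, for each $r$ and almost every $x$,
\begin{equation}\label{eq:gradient}
\sum_{j=1}^N|\partial_jZ_r(x)|\leq2K_r(x).
\end{equation}
In the same way, $\sum_j|\partial_j\Phi|\leq1$ almost everywhere.

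Let $p\geq0$ be an integer and let $u_r=Z_r^p$, with $u_r=1$ if $p=0$. By the chain rule and \eqref{eq:gradient}, for almost every $x$,
\begin{equation}\label{eq:telescoping}
\int_0^\infty u_rK_r\,dr=\frac{Z^{p+1}}{p+1},\qquad\int_0^\infty\sum_{j=1}^N|\partial_ju_r|\,dr\leq2Z^p .
\end{equation}
We apply Lemma \ref{lem:onedim} to $\Phi$ and $u_r$ as functions of $x_j$, integrate over the other coordinates, and sum over $j$. By \eqref{eq:telescoping},
\begin{equation*}
\frac1{p+1}\int Z^{p+1}d\gamma\leq4\kappa\int Z^p\sum_{j=1}^N|\partial_j\Phi|\,d\gamma+8\kappa\int Z^pd\gamma\leq12\kappa\int Z^pd\gamma .
\end{equation*}
Since $12\kappa<16$, the theorem follows by induction on $p$.\qed

\end{document}
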